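# Reverse Hypercontractivity of Discounted Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Restarting a Markov chain with probability $1-\gamma$ at each step changes its steady state. The usual bias bounds are additive, so they say nothing about events rarer than the bias. We prove sharp multiplicative bounds for every reversible chain with a spectral gap $1-\kappa$.

First, the discounted kernel satisfies Borell's Gaussian reverse hypercontractive inequality with equal exponents, and for each chain the best exponent is exactly the spectral gap of that kernel. The Poincaré inequality is therefore equivalent to a reverse hypercontractive inequality, with no loss in the constant. One consequence is that the Gaussian two-set exponent $2/(1-\rho)$ holds on every product space.

Second, we find the best universal power $p$ in a bound $\pi_\gamma(B)\ge c\,\pi(B)^p$ between the discounted and original steady states. The $M/M/1$ queue is the worst reversible chain for every $\gamma$ and $\kappa$.

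Third, these bounds give a sharp threshold for removing the bias. Recovery of the original steady state is Lipschitz stable when $\gamma>\kappa^2/(4-3\kappa^2)$. Below this value it is only Hölder stable, with an exponent that we determine.

## 1 Introduction

Let $P$ be a Markov kernel with stationary law $\pi$. Discounting with factor $\gamma\in(0,1)$ and restart law $\nu$ replaces $P(x,\cdot)$ by $\gamma P(x,\cdot)+(1-\gamma)\nu$. The new stationary law is

$$\pi_\gamma=\nu R,\qquad R=(1-\gamma)\sum_{t\ge0}\gamma^tP^t .$$

Che and Dong study the use of this chain for estimating a mean $\pi f$ and a solution of the Poisson equation. For a chain with ergodicity constant $\kappa$, they weigh the reduction in variance against a steady-state bias of order

$$\rho=\frac{1-\gamma}{1-\gamma\kappa}. \tag{1}$$

Their tradeoff raises two questions about what discounting actually loses.

1. By what factor can $\pi_\gamma$ underweight an event?
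2. With $\gamma$ fixed, can the original steady state and Poisson solution still be recovered, and how accurately?

Both questions call for lower bounds on $\pi_\gamma$ in terms of $\pi$. We obtain such bounds for reversible chains on general state spaces, using only the spectral gap.

Our main result, Theorem 1, says that a reversible $P$ has spectral gap at least $1-\kappa$ if and only if

$$\int f\,Rg\,d\pi\ \ge\ \|f\|_{1-\rho}\,\|g\|_{1-\rho}\qquad\text{for all } f,g\ge0. \tag{2}$$

Borell proved this inequality for Gaussian vectors and for symmetric bits with correlation $\rho$. Here it holds for the two ends of a geometrically stopped run of any stationary reversible chain. The bias factor (1) plays the role of the correlation.

Theorem 2 allows a constant in front and finds the best exponent for small sets:

$$\pi_\gamma(B)\ge c\,\pi(B)^p,\qquad p=\frac12+\frac{\operatorname{arccosh}(1/(\gamma\kappa))}{2\operatorname{arccosh}(1/\kappa)}. \tag{3}$$

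Theorems 3–5 use (3) to answer the second question. The answer changes at $p=2$, that is, at

$$\gamma_c=\frac{\kappa^2}{4-3\kappa^2}.$$

For a slowly mixing chain, the critical horizon $(1-\gamma_c)^{-1}$ is about one eighth of the relaxation time $(1-\kappa)^{-1}$.

### 1.1 Related literature

Additive bias bounds for discounted estimators are given by Che and Dong and by Dai and Gluzman [2022]. General perturbation bounds appear in Rudolf and Schweizer [2018]. Restarted chains are also used in approximate dynamic programming [de Farias and Van Roy, 2006]. Ratios of occupation measures govern policy improvement [Kakade and Langford, 2002] and off-policy evaluation [Liu et al., 2018], where bounds on them are usually assumed. The density of $\pi_\gamma$ is itself a discounted value function of the reversed chain; see Avrachenkov et al. [2026] for this correspondence.

Gross [1975] identified hypercontractivity of a semigroup with the logarithmic Sobolev inequality. The reverse inequality is due to Borell [1982], and Mossel et al. [2006] derived two-set bounds from it. The closest work to ours is Mossel, Oleszkiewicz and Sen [2013]. They derive reverse hypercontractivity of a semigroup from a modified logarithmic Sobolev inequality. That assumption is strictly stronger than a spectral gap and fails for the $M/M/1$ queue. For $\rho$-correlated points of an arbitrary product space and two sets of measure $\epsilon$, they obtain the lower bound $\epsilon^{(2-\sqrt\rho)/(1-\sqrt\rho)}$. A special case of (2) improves the exponent to the optimal $2/(1-\rho)$.

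Several of our tools are classical. Comparing Dirichlet forms through a pointwise inequality is the Stroock–Varopoulos method, which Mossel et al. [2013] also use. Testing a supersolution against its negative powers, and controlling its logarithm, goes back to Moser [1961]. Exponential tail bounds from a spectral gap are developed by Aida and Stroock [1994] and Bobkov and Ledoux [1997]. Chung et al. [1996] use the gap to bound the distance between two sets. The Hellinger step in Appendix A.6 is a form of the link between the Poincaré inequality and Donsker–Varadhan information [Guillin et al., 2009]. The ingredient that gives the exact constant in (2) is the test function of Lemma 2, which to our knowledge is new.

### 1.2 Notations

The state space is Polish, and all sets and functions are measurable. We write $\langle f,g\rangle=\pi(fg)$ and $\|f\|_q=(\pi|f|^q)^{1/q}$ for real $q\ne0$. For $0<s<1$, $f\ge0$ and $v>0$, the reverse Hölder inequality states that

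$$\pi(fv)\ge\|f\|_s\,\|v\|_{-s/(1-s)}. \tag{4}$$

The measure $\mu(dx)P(x,dy)$ is denoted by $\mu\otimes P$. The Hellinger distance is given by $H^2(\mu,\mu')=\int(\sqrt{d\mu}-\sqrt{d\mu'})^2$. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 2 Preliminaries

### 2.1 Properties of the discounted kernel

Let $\tau$ be independent of the chain, with $\mathbb P(\tau=t)=(1-\gamma)\gamma^t$ for $t\ge0$. A regeneration cycle of the discounted chain is a path $X_0,\dots,X_\tau$ of $P$ with $X_0\sim\nu$. If instead $X_0\sim\pi$, then $\mathbb E[f(X_0)g(X_\tau)]=\langle f,Rg\rangle$.

The kernel $R$ is Markov, and it is reversible whenever $P$ is. For bounded $f$, the function $u=Rf$ satisfies

$$\gamma Pu=u-(1-\gamma)f. \tag{5}$$

### 2.2 Spectral gap

For reversible $P$, the Dirichlet form is

$$\mathcal E(f,g)=\langle f,(I-P)g\rangle=\tfrac12\int (f(x)-f(y))(g(x)-g(y))\,d(\pi\otimes P).$$

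**Assumption 1.** *$P$ is reversible with respect to $\pi$, and $\mathcal E(f,f)\ge(1-\kappa)\operatorname{var}_\pi f$ for all $f\in L^2(\pi)$, where $\kappa\in[0,1)$.*

For reversible chains, this follows under mild regularity from the Wasserstein ergodicity used by Che and Dong; see Hairer et al. [2014, Proposition 2.8]. Statements about $\pi_\gamma$ also require some overlap between $\nu$ and $\pi$.

**Assumption 2.** *There is a set $A$ with $\pi(A)\ge\alpha>0$ such that $\nu(B)\ge\pi(A\cap B)$ for all $B$.*

Every $\nu\ll\pi$ satisfies this with $A=\{d\nu/d\pi\ge1\}$. For $\nu=\delta_x$ on a countable space, we can take $\alpha=\pi(x)$.

We measure the horizon in units of the relaxation time by

$$\lambda=\frac{\gamma(1-\kappa)}{1-\gamma},\qquad\text{so that}\qquad 1-\rho=\frac{\lambda}{1+\lambda}.$$

Whenever $p$ appears we assume $\kappa>0$. We then define $0<a<b$ by $\cosh a=1/\kappa$ and $\cosh b=1/(\gamma\kappa)$, so that $p=(a+b)/(2a)$. The identity $\cosh3a=4\cosh^3a-3\cosh a$ shows that $p<2$ exactly when $\gamma>\gamma_c$.

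**Example 2.1.** The discretized $M/M/1$ queue moves from $x$ to $x+1$ with probability $\kappa e^{-a}/2$, and to $(x-1)^+$ with probability $\kappa e^{a}/2$. Take $\nu=\delta_0$. Both $\pi$ and $\pi_\gamma$ are geometric [Che and Dong, Proposition 4]. In our parameters,

$$\pi([x,\infty))=e^{-2ax},\qquad \pi_\gamma([x,\infty))=e^{-(a+b)x}=\pi([x,\infty))^p. \tag{6}$$

Let $P^{K,\eta}$ be this queue with the arrival probability at state $K$ multiplied by $\eta\in(0,1]$. The removed probability is assigned to staying at $K$.

**Lemma 1.** *Every $P^{K,\eta}$, including the queue itself, satisfies Assumption 1 with constant $\kappa$.*

## 3 Steady-state estimation

This section answers the first question. All proofs are in Appendix A.

### 3.1 An exact inequality

The argument rests on the following pair of functions.

**Lemma 2.** *Let $\lambda>0$. For each $u>0$, the equation*

$$u^{-\lambda}+v^{-\lambda}-2=2\lambda(uv-1) \tag{7}$$

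*has a unique positive solution $v=\psi(u)$. It satisfies $u\psi(u)\ge1$, with equality only at $u=1$. The function $\Psi(u)=\operatorname{sign}(u-1)\sqrt{u\psi(u)-1}$ is continuous, and for all $u,u'>0$,*

$$(u-u')\big(\psi(u')-\psi(u)\big)\ \ge\ \frac3\lambda\big(\Psi(u)-\Psi(u')\big)^2. \tag{8}$$

**Theorem 1.** *Let $P$ be reversible with respect to $\pi$. Fix $\gamma\in(0,1)$ and $\kappa\in[0,1)$, and define $\rho$ by (1). Then Assumption 1 holds if and only if*

$$\langle f,Rg\rangle\ge\|f\|_{1-\rho}\,\|g\|_{1-\rho}\qquad\text{for all }f,g\ge0.$$

The exponent is thus optimal for each individual chain. It does not depend on the size of the state space or on the smallest stationary mass.

For estimation, take $\nu=\pi(\cdot\mid A)$. Applying the theorem to indicators gives

$$\frac{\pi_\gamma(B)}{\pi(B)}\ge\big(\pi(A)\pi(B)\big)^{1/\lambda}.$$

Hence the probability of $B$ is underestimated by a fraction of at most $\lambda^{-1}\log\frac{1}{\pi(A)\pi(B)}$.

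Because the constant in Theorem 1 is one, the inequality passes to products.

**Corollary 1.** *If $R_1,\dots,R_n$ satisfy (2) with the same $\rho$, then so does $R_1\otimes\dots\otimes R_n$. In particular, let $X$ have independent coordinates with arbitrary laws. Form $Y$ by independently keeping each coordinate with probability $\rho\in(0,1)$ and resampling it otherwise. Then*

$$\mathbb P(X\in A,\ Y\in B)\ge\big(\mathbb P(X\in A)\,\mathbb P(Y\in B)\big)^{1/(1-\rho)}.$$

No smaller exponent works in all dimensions, for any fixed nondegenerate coordinate law. To see this, let $A$ and $B$ be the events that a standardized sum is above $t$ and below $-t$. As $n\to\infty$ and then $t\to\infty$, each has probability $e^{-(1+o(1))t^2/2}$. The joint probability is $e^{-(1+o(1))t^2/(1-\rho)}$.

### 3.2 Rare events and the worst chain

Theorem 1 is tight for functions close to a constant. Small sets obey a better exponent.

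**Theorem 2.** *Under Assumption 1, all sets $A,B$ satisfy*

$$\langle\mathbf 1_A,R\mathbf 1_B\rangle\ge\big(c\,\pi(A)\pi(B)\big)^p,$$

*where $c>0$ depends only on a lower bound for $\gamma\kappa$. If Assumption 2 also holds, then*

$$\pi_\gamma(B)\ge\big(c\,\alpha\,\pi(B)\big)^p. \tag{9}$$

*For every $\gamma$ and $\kappa$, Example 2.1 shows that $p$ cannot be lowered.*

We record three consequences and limitations.

First, $\sinh^2(b/2)/\sinh^2(a/2)=1+1/\lambda$. Therefore

$$p\le\tfrac12\big(1+\sqrt{1+1/\lambda}\,\big),$$

with asymptotic equality as $\gamma,\kappa\to1$. When the horizon is much shorter than the relaxation time, the exponent grows at most as the square root of their ratio.

Second, reversibility is needed. Consider the chain that moves from $x$ to $x+1$ with probability $\kappa^2$ and otherwise returns to $0$. It satisfies $\operatorname{var}_\pi Pf\le\kappa^2\operatorname{var}_\pi f$, and hence the inequality in Assumption 1. With $\nu=\delta_0$, its two tails are $\kappa^{2x}$ and $(\gamma\kappa^2)^x$. The resulting exponent $1+\log\gamma/(2\log\kappa)$ exceeds $p$, and is about $1+1/(2\lambda)$ when $\gamma$ and $\kappa$ are near one.

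Third, Borell's inequality also allows unequal exponents $s,t$ with $(1-s)(1-t)\ge\rho^2$. This extension fails for discounted kernels. Equation (6) forces $t\le1/p$, and $1-1/p$ is of order $\rho$, rather than $\rho^2$, as $\gamma\to1$.

Both theorems carry over to continuous time.

**Corollary 2.** *Let $(P_t)$ be a strongly continuous reversible Markov semigroup, and let $R_r=\int_0^\infty re^{-rt}P_t\,dt$ for some $r>0$. The generator has spectral gap at least $\delta>0$ if and only if*

$$\langle f,R_rg\rangle\ge\|f\|_{\delta/(\delta+r)}\|g\|_{\delta/(\delta+r)}\qquad\text{for all }f,g\ge0.$$

*In that case the two-set bound of Theorem 2 holds for $R_r$, with $p=\frac12(1+\sqrt{1+r/\delta})$ and an absolute constant $c$.*

## 4 Poisson equation estimation and bias removal

We now keep $\gamma$ fixed and target the undiscounted quantities. Constants in this section depend only on $\gamma,\kappa,\alpha$ and the stated exponents, and in Theorem 5 on the dimension.

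### 4.1 Estimation based on residuals

Let $\bar h$ be the solution of $(P-I)\bar h=-f+\pi f$ with $\pi\bar h=0$. A candidate $(h,z)$ for $(\bar h,\pi f)$ has residual

$$e=(P-I)h+f-z.$$

If states are sampled from the discounted chain, a fit controls $e$ only under $\pi_\gamma$. The next result identifies the norms for which this suffices.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, and let $1<q<m/p$. For all $f,h\in L^q(\pi)$ and $z\in\mathbb R$,*

$$|z-\pi f|+\|h-\pi h-\bar h\|_q\le C\,\|e\|_{L^m(\pi_\gamma)}.$$

*If $1\le m\le p$, no such bound holds in Example 2.1, even for $|z-\pi f|$ alone.*

Least squares corresponds to $m=2$. It is therefore stable for every chain in the class exactly when $\gamma>\gamma_c$. By duality, this is also the exact condition for the importance weight $d\pi/d\pi_\gamma$ to have finite variance under $\pi_\gamma$ for every such chain.

### 4.2 Estimation based on a fitted kernel

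Another approach is to fit a kernel $Q$ to the discounted data and report its stationary law.

**Theorem 4.** *Let $P$ satisfy Assumptions 1 and 2. Let $Q$ satisfy Assumption 1 with the same $\kappa$ and with stationary law $\pi'$, where $\pi\ll\pi'$. Put*

$$\varepsilon^2=\int H^2\big(P(x,\cdot),Q(x,\cdot)\big)\,\pi_\gamma(dx).$$

*For every $\beta\in(0,1]$ with $\beta<2/p$,*

$$\|\pi-\pi'\|_{tv}\le C\varepsilon^\beta .$$

*No such bound holds for $\beta>2/p$.*

For $\gamma>\gamma_c$ we may take $\beta=1$. Any Hellinger rate for learning the transitions then transfers to the original steady state, at the price of a constant. Below $\gamma_c$, the loss in the exponent is unavoidable for every estimator, as we show next.

Let $\mathcal C_d$ be the class of irreducible kernels on $\mathbb Z_+^d$ that satisfy Assumption 1, have $\pi(0)\ge\alpha$, and change each coordinate by at most one per step. The data are $n$ regeneration cycles with $\nu=\delta_0$.

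**Theorem 5.** *As $n\to\infty$,*

$$\inf_{\hat\pi}\ \sup_{P\in\mathcal C_d}\mathbb E\|\hat\pi-\pi\|_{tv}\le n^{-\min\{1/2,\,1/p\}+o(1)}.$$

*If $d=1$ and $\alpha\le1-e^{-2a}$, the left side is at least $c\,n^{-\min\{1/2,\,1/p\}}$. This lower bound already holds for estimating $\pi(0)$.*

On this class, then, every fixed discount factor permits consistent estimation. The Monte Carlo exponent $1/2$ survives down to $\gamma=\gamma_c$.

## 5 Conclusion

For reversible chains, the spectral gap determines the best equal exponents in the reverse hypercontractive inequality for the discounted kernel. It also gives a sharp bound on how far discounting can suppress rare events, with the $M/M/1$ queue as the extreme case. That bound locates the threshold $\gamma_c$ for stable removal of the bias.

Our results require reversibility. We have not determined the full range of unequal exponents in (2). Theorem 5 identifies the minimax exponent only, and we make no claim that its estimator is computationally efficient.

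## References

S. Aida and D. Stroock. Moment estimates derived from Poincaré and logarithmic Sobolev inequalities. *Mathematical Research Letters*, 1, 1994.

K. Avrachenkov, L. Gregoris, and N. Litvak. Linking PageRank, time reversal, and policy evaluation. arXiv:2605.00532, 2026.

S. Bobkov and M. Ledoux. Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution. *Probability Theory and Related Fields*, 107, 1997.

C. Borell. Positivity improving operators and hypercontractivity. *Mathematische Zeitschrift*, 180, 1982.

E. Che and J. Dong. Discounting in Markov chain estimation. Manuscript.

F. R. K. Chung, A. Grigor'yan, and S.-T. Yau. Upper bounds for eigenvalues of the discrete and continuous Laplace operators. *Advances in Mathematics*, 117, 1996.

J. G. Dai and M. Gluzman. Queueing network controls via deep reinforcement learning. *Stochastic Systems*, 12, 2022.

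D. P. de Farias and B. Van Roy. A cost-shaping linear program for average-cost approximate dynamic programming with performance guarantees. *Mathematics of Operations Research*, 31, 2006.

L. Gross. Logarithmic Sobolev inequalities. *American Journal of Mathematics*, 97, 1975.

A. Guillin, C. Léonard, L. Wu, and N. Yao. Transportation-information inequalities for Markov processes. *Probability Theory and Related Fields*, 144, 2009.

M. Hairer, A. M. Stuart, and S. J. Vollmer. Spectral gaps for a Metropolis–Hastings algorithm in infinite dimensions. *Annals of Applied Probability*, 24, 2014.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. In *ICML*, 2002.

Q. Liu, L. Li, Z. Tang, and D. Zhou. Breaking the curse of horizon: infinite-horizon off-policy estimation. In *NeurIPS*, 2018.

J. Moser. On Harnack's theorem for elliptic differential equations. *Communications on Pure and Applied Mathematics*, 14, 1961.

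E. Mossel, R. O'Donnell, O. Regev, J. E. Steif, and B. Sudakov. Non-interactive correlation distillation, inhomogeneous Markov chains, and the reverse Bonami–Beckner inequality. *Israel Journal of Mathematics*, 154, 2006.

E. Mossel, K. Oleszkiewicz, and A. Sen. On reverse hypercontractivity. *Geometric and Functional Analysis*, 23, 2013.

D. Rudolf and N. Schweizer. Perturbation theory for Markov chains via Wasserstein distance. *Bernoulli*, 24, 2018.

## A Proofs of the technical results

### A.1 Proof of Lemma 1

Let $r_+(x)$ be the arrival probability at $x$, and let $r_-=\kappa e^a/2$. Truncate the chain to $\{0,\dots,N\}$ by suppressing arrivals at $N$. Put $\nabla f(x)=f(x+1)-f(x)$ for $0\le x<N$, and $\nabla f(-1)=\nabla f(N)=0$. Then

$$\nabla Pf(x)=r_-\nabla f(x-1)+(1-r_+(x)-r_-)\nabla f(x)+r_+(x+1)\nabla f(x+1).$$

The right side defines a nonnegative matrix $M$ acting on $\nabla f$.

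Let $\omega(x)=e^{ax}$ for $x<K$ and $\omega(x)=e^{ax}/\eta$ for $x\ge K$. For $x\ne K$, the ratio $M\omega(x)/\omega(x)$ is at most $\kappa/2+\kappa/2$. At $x=K$ it is at most

$$\eta\kappa/2+(1-\eta)\kappa e^{-a}/2+\kappa/2\le\kappa.$$

So $M$ has spectral radius at most $\kappa$. The gradient of a nonconstant eigenfunction of the truncated chain is an eigenvector of $M$ with the same eigenvalue. Hence the truncated chain satisfies Assumption 1. Its stationary law is the original one conditioned on $\{0,\dots,N\}$, and the inequality passes to the limit $N\to\infty$. □

### A.2 Proof of Lemma 2

For fixed $u$, the left side of (7) minus the right side has negative derivative in $v$ and runs from $+\infty$ to $-\infty$. Thus $\psi$ is well defined and smooth, and $\psi(1)=1$.

Write $v=\psi(u)$, $U=u^{-\lambda}$, $V=v^{-\lambda}$ and $W=uv$. Put

$$x=U+V-2=2\lambda(W-1).$$

If $W<1$, then $U+V\ge2W^{-\lambda/2}>2$, which contradicts (7). If $W=1$, then $U+V=2$ and $UV=1$, so $u=1$. Hence $x>0$ for $u\ne1$, and $\Psi$ is continuous everywhere and smooth away from $1$.

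Implicit differentiation gives

$$-\psi'=\frac{W}{u^2}\,\frac{U+2W}{V+2W},\qquad W'=\frac Wu\,\frac{V-U}{V+2W},\qquad (\Psi')^2=\frac{\lambda (W')^2}{2x}.$$

For $u\neq1$, the inequality $(3/\lambda)(\Psi')^2\le-\psi'$ is therefore equivalent to

$$3W(U-V)^2\le2x\,(U+2W)(V+2W). \tag{10}$$

By convexity, $UV=W^{-\lambda}\ge1-x/2$. So

$$(U-V)^2=(2+x)^2-4UV\le x(x+6).$$

Similarly, $W^{-\lambda-1}\ge1-(\lambda+1)(W-1)$. So

$$\frac{(U+2W)(V+2W)}W=W^{-\lambda-1}+2(2+x)+4W\ \ge\ 9+\tfrac32x+3(W-1)\ \ge\ \tfrac32(x+6).$$

These two bounds prove (10). Finally, for $u'<u$, the Cauchy–Schwarz inequality gives

$$(\Psi(u)-\Psi(u'))^2\le(u-u')\int_{u'}^u(\Psi')^2\le\frac\lambda3(u-u')\big(\psi(u')-\psi(u)\big).\qquad\square$$

### A.3 Proofs of Theorem 1 and Corollary 1

Put $s=1-\rho$, so that $s/(1-s)=\lambda$.

*The gap implies the inequality.* Let $f$ be bounded away from $0$ and $\infty$, and let $u=Rf$. We claim that

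$$\|u\|_{-\lambda}\ge\|f\|_s. \tag{11}$$

The function $t\mapsto\pi\Psi(tu)$ is continuous, negative for small $t>0$ and positive for large $t$. Since (11) is homogeneous, we may rescale $f$ so that $\pi\Psi(u)=0$.

Let $v=\psi(u)$. Using (5), then (8), then Assumption 1, we get

$$\begin{aligned}
\pi\big(v(u-f)\big)&=-\frac{\gamma}{1-\gamma}\,\mathcal E(\psi(u),u)\\
&\ge\frac{3\gamma}{\lambda(1-\gamma)}\,\mathcal E(\Psi(u),\Psi(u))\\
&\ge3\,\pi\big(\Psi(u)^2\big)=3\,\pi(uv-1).
\end{aligned}$$

Rearranging and using (7) gives

$$\pi(fv)-1\le-2\pi(uv-1)=-\frac{\pi u^{-\lambda}-1}{\lambda}-\frac{\pi v^{-\lambda}-1}{\lambda}.$$

Apply $\log y\le y-1$ to each of the three integrals $\pi(fv)$, $\pi u^{-\lambda}$ and $\pi v^{-\lambda}$. This yields

$$\pi(fv)\le\|u\|_{-\lambda}\|v\|_{-\lambda}.$$

By (4), the left side is at least $\|f\|_s\|v\|_{-\lambda}$, which proves (11).

Reversibility and (4) now give, for every $g\ge0$,

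$$\langle f,Rg\rangle=\pi(gu)\ge\|g\|_s\|u\|_{-\lambda}\ge\|g\|_s\|f\|_s.$$

For bounded $f,g\ge0$, apply this to $f+\epsilon$ and let $\epsilon\downarrow0$. The general case follows by monotone convergence.

*The inequality implies the gap.* Let $\phi$ be bounded with $\pi\phi=0$. Take $f=1+\epsilon\phi$ and $g=1-\epsilon\phi$. Then

$$\langle f,Rg\rangle=1-\epsilon^2\langle\phi,R\phi\rangle,\qquad \|f\|_s\|g\|_s=1-\rho\epsilon^2\pi\phi^2+O(\epsilon^3).$$

So $\langle\phi,R\phi\rangle\le\rho\,\pi\phi^2$, and by density this holds for all mean-zero $\phi\in L^2(\pi)$. The operator $R$ is the image of $P$ under the strictly increasing function $y\mapsto(1-\gamma)/(1-\gamma y)$. Hence the spectrum of $P$ on mean-zero functions lies in $[-1,\kappa]$. □

*Proof of Corollary 1.* Apply (2) in the second coordinate and then in the first:

$$\langle f,(R_1\otimes R_2)g\rangle\ge\int\|f(x_1,\cdot)\|_s\,\|g(y_1,\cdot)\|_s\,d(\pi_1\otimes R_1)\ge\|f\|_s\|g\|_s.$$

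Induction proves the first claim. For the second, take $P_i(x,\cdot)=\pi_i$, $\kappa=0$ and $\gamma=1-\rho$. Then $R_i(x,\cdot)=\rho\delta_x+(1-\rho)\pi_i$. □

### A.4 Proofs of Theorem 2 and Corollary 2

Put $\theta=1/(p-1)=2a/(b-a)$ and $\Lambda=\cosh b=1/(\gamma\kappa)$. Constants in this subsection depend only on an upper bound for $\Lambda$. Since $\sinh y\le\Lambda y$ on $[0,b]$,

$$\frac1\lambda=\frac{\cosh b-\cosh a}{\cosh a-1}\le\Lambda\,\frac{b^2-a^2}{a^2}=4\Lambda p(p-1). \tag{12}$$

**Lemma 3.** *Let $f$ be bounded away from $0$ and $\infty$, and let $u=Rf$. Then*

$$\operatorname{var}_\pi(\log u)\le1/\lambda,\qquad \pi\big(fu^{-\theta-1}\big)\le\Lambda^2\big(\pi u^{-\theta/2}\big)^2.$$

*Proof.* By (5) and reversibility,

$$\frac1\gamma\ge\pi\Big(\frac{Pu}u\Big)=\int\cosh\Big(\log\frac{u(y)}{u(x)}\Big)d(\pi\otimes P)\ge1+\mathcal E(\log u,\log u).$$

Assumption 1 gives the first bound.

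For the second, observe that $\cosh(bz/a)$ is a convex function of $\cosh z$. Indeed, its derivative with respect to $\cosh z$ is $(b/a)\sinh(bz/a)/\sinh z$. This increases in $z>0$ because $y\coth y$ is increasing. The tangent at $z=a$ gives, for all real $z$,

$$\cosh(bz/a)\ge L\cosh z-M, \tag{13}$$

where

$$L=\frac{b\sinh b}{a\sinh a},\qquad M=L\cosh a-\cosh b=\cosh a\cosh b\;\frac{b\tanh b-a\tanh a}{a\sinh a}>0.$$

Let $\phi=u^{-\theta/2}$ and $z=\log(\phi(x)/\phi(y))$. Since $b/a=1+2/\theta$, we have

$$\phi(x)\phi(y)e^{bz/a}=u(x)^{-\theta-1}u(y).$$

Multiply (13) by $\phi(x)\phi(y)$ and integrate against the symmetric measure $\pi\otimes P$. With Assumption 1, this gives

$$\langle u^{-\theta-1},Pu\rangle\ge L\,\pi\phi^2-M\langle\phi,P\phi\rangle\ge(L-\kappa M)\,\pi\phi^2-M(1-\kappa)(\pi\phi)^2.$$

Here $L-\kappa M=\kappa\cosh b=1/\gamma$. By (5), the left side equals

$$\frac1\gamma\,\pi\phi^2-\frac{1-\gamma}\gamma\,\pi(fu^{-\theta-1}).$$

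The terms in $\pi\phi^2$ cancel, leaving $\pi(fu^{-\theta-1})\le\lambda M(\pi\phi)^2$.

Finally, $\tanh(a/2)\le a/2$ and $(y\tanh y)'\le2\sinh y$. Therefore

$$\lambda M=\cosh a\cosh b\cdot\frac{\tanh(a/2)}{a}\cdot\frac{b\tanh b-a\tanh a}{\cosh b-\cosh a}\le\Lambda^2.\qquad\square$$

**Lemma 4.** *Let $f\ge0$ be bounded and let $u=Rf$. If $\pi(u\ge\ell)\ge1/3$ for some $\ell>0$, then $\pi(u\mathbf 1_B)\ge\ell\,(c\,\pi(B))^p$ for every $B$.*

*Proof.* Rescale so that $\ell=1$. By adding $\epsilon$ to $f$ and letting $\epsilon\downarrow0$ at the end, we may assume that $f$ is bounded away from zero. Put $\phi=u^{-\theta/2}$, $J=\pi\phi<\infty$ and $N=3(1+\theta)\Lambda^2$.

For $t>0$, apply Lemma 3 to $f+t/\theta$, whose image under $R$ is $u+t/\theta$. This gives

$$\frac t\theta\,\pi\big((u+t/\theta)^{-\theta-1}\big)\le\Lambda^2J^2.$$

Restrict the integral to $\{u\le t\}$ and use $(1+1/\theta)^\theta\le3$. We obtain

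$$\pi(u\le t)\le NJ^2t^\theta. \tag{14}$$

Equivalently, $\pi(\phi\ge y)\le NJ^2/y^2$. So for any set $E$,

$$\pi(\phi\mathbf 1_E)\le\int_0^\infty\min\{\pi(E),NJ^2/y^2\}\,dy=2J\sqrt{N\pi(E)}. \tag{15}$$

Next we bound $J$. Since $\pi(\log u\ge0)\ge1/3$, Lemma 3 and Chebyshev's inequality give $\pi\log u\ge-\sqrt{3/\lambda}$. Define

$$t_0=\exp\big(-\sqrt{3/\lambda}-4\sqrt{N/\lambda}\,\big).$$

A second use of Chebyshev's inequality gives $\pi(u<t_0)\le1/(16N)$. By (15), $J\le t_0^{-\theta/2}+J/2$. Substituting into (14) yields

$$\pi(u\le t)\le4N(t/t_0)^\theta.$$

For $\pi(B)>0$, choose $t=t_0(\pi(B)/(8N))^{1/\theta}$. Then $\pi(u\le t)\le\pi(B)/2$, and

$$\pi(u\mathbf 1_B)\ge\tfrac12\,t\,\pi(B)=\tfrac12\,t_0\,(8N)^{-1/\theta}\,\pi(B)^p.$$

It remains to bound the prefactor. By (12) and $(1+\theta)(p-1)=p$, we have $N/\lambda\le12\Lambda^3p^2$, so $t_0\ge e^{-Cp}$. Also $(8N)^{1/\theta}\le3\,(24\Lambda^2)^{p-1}$. The prefactor is therefore at least $c^p$. □

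*Proof of Theorem 2.* We may assume $\pi(A)>0$. Let $\ell$ be a median of $R\mathbf 1_A$, and let $E=\{R\mathbf 1_A\le\ell\}$. The function $R\mathbf 1_E$ takes values in $[0,1]$ and has mean at least $1/2$, so $\pi(R\mathbf 1_E\ge1/4)\ge1/3$. Reversibility and Lemma 4 give

$$\ell\ge\langle\mathbf 1_E,R\mathbf 1_A\rangle=\langle\mathbf 1_A,R\mathbf 1_E\rangle\ge\tfrac14(c\,\pi(A))^p.$$

Now apply Lemma 4 to $f=\mathbf 1_A$ to get the two-set bound. Inequality (9) follows from $\pi_\gamma(B)=\nu R\mathbf 1_B\ge\langle\mathbf 1_A,R\mathbf 1_B\rangle$. Sharpness follows from Lemma 1 and (6). □

*Proof of Corollary 2.* Apply Theorems 1 and 2 to the kernel $P_\epsilon$, with $\kappa=e^{-\delta\epsilon}$ and $\gamma=e^{-r\epsilon}$. As $\epsilon\downarrow0$, the discounted kernels converge strongly to $R_r$ in $L^2(\pi)$. Moreover,

$$1-\rho\to\frac\delta{\delta+r},\qquad \frac ba\to\sqrt{1+r/\delta},\qquad\gamma\kappa\to1.$$

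This proves both inequalities for bounded functions, and monotone convergence removes that restriction. The converse follows from the same second-order expansion as in A.3. □

### A.5 Proof of Theorem 3

By (9) and Markov's inequality, every function $g$ satisfies

$$\pi(|g|>t)\le C\,\pi_\gamma(|g|>t)^{1/p}\le C\big(\|g\|_{L^m(\pi_\gamma)}/t\big)^{m/p}.$$

Integrating the tail gives

$$\|g\|_q\le C\|g\|_{L^m(\pi_\gamma)}\qquad\text{for }0<q<m/p. \tag{16}$$

Let $\bar P=(I+P)/2$. The operator $g\mapsto\bar P^tg-\pi g$ has norm at most $((1+\kappa)/2)^t$ on $L^2(\pi)$, and at most $2$ on $L^1(\pi)$ and $L^\infty(\pi)$. By Riesz–Thorin interpolation,

$$\sum_{t\ge0}\|\bar P^tg-\pi g\|_q\le C\|g\|_q\qquad\text{for }1<q<\infty. \tag{17}$$

Hence $I-P$ has the bounded inverse $\frac12\sum_t\bar P^t$ on mean-zero functions in $L^q(\pi)$.

Now $\pi e=\pi f-z$ and $(I-P)(h-\bar h)=\pi e-e$. Both errors in the theorem are thus at most $C\|e\|_q$, and (16) proves the bound.

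For sharpness in Example 2.1, take $h=0$, $z=0$ and $f(x)=e^{2ax}\mathbf 1\{x<K\}$, so that the residual is $f$. By (6), $\pi f\ge cK$. For $m\le p$, however,

$$\|f\|_{L^m(\pi_\gamma)}\le\|f\|_{L^p(\pi_\gamma)}\le K^{1/p}.$$

Since $p>1$, the ratio is unbounded as $K\to\infty$. □

### A.6 Proof of Theorem 4

Let $D(x)=H^2(P(x,\cdot),Q(x,\cdot))\le2$. Put $m=2/\beta$, so that $m\ge2$ and $m>p$. Choose $q\in(1,2]$ with $q<m/p$, and choose $m_1\in(p,m)$. Applying (16) to $\sqrt D$ and to $D$ gives

$$\|\sqrt D\|_q\le C\varepsilon^\beta,\qquad\pi D\le C\varepsilon^{2/m_1},\qquad\text{where }2/m_1>\beta. \tag{18}$$

*Step 1: a Hellinger bound.* Let $\phi=\sqrt{d\pi/d\pi'}$. The measure $\pi\otimes Q$ and its transpose have densities $\phi(x)^2$ and $\phi(y)^2$ with respect to the symmetric measure $\pi'\otimes Q$. Each is at Hellinger distance $\sqrt{\pi D}$ from the symmetric measure $\pi\otimes P$. The triangle inequality and the gap of $Q$ give

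$$4\pi D\ge\int(\phi(x)-\phi(y))^2\,d(\pi'\otimes Q)\ge2(1-\kappa)\big(1-(\pi'\phi)^2\big)\ge(1-\kappa)H^2(\pi,\pi').$$

This settles the case $\varepsilon=0$. It also shows that every bounded $g\ge0$ satisfies

$$\pi'g\le2\pi g+2H^2(\pi,\pi')\sup g\le2\pi g+C\,\pi D\,\sup g. \tag{19}$$

*Step 2: a truncated Poisson equation.* Fix $f$ with $|f|\le1$. For an integer $T\ge1$, put

$$\bar f=f-\pi f,\qquad h=\tfrac12\sum_{t<T}\bar P^t\bar f.$$

Then $|h|\le T$ and $(I-P)h=\bar f-\bar P^T\bar f$. By (17), $\|h\|_{q'}\le C$, where $q'=q/(q-1)\ge2$.

Since $\pi'Q=\pi'$, we have

$$\pi'\bar f=\pi'(Q-P)h+\pi'\bar P^T\bar f.$$

Applying (19) to the absolute value of each integrand gives

$$|\pi'\bar f|\le2\pi|(Q-P)h|+2\Big(\frac{1+\kappa}2\Big)^T+CT\,\pi D.$$

For $y,y'\ge0$ we have $|y'-y|\le2\sqrt y\,|\sqrt{y'}-\sqrt y|+(\sqrt{y'}-\sqrt y)^2$. Apply this to the densities of $Q(x,\cdot)$ and $P(x,\cdot)$, and use the Cauchy–Schwarz inequality:

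$$|(Q-P)h|\le2\sqrt{D\cdot P(h^2)}+TD.$$

By the Hölder and Jensen inequalities,

$$\pi\sqrt{D\cdot P(h^2)}\le\|\sqrt D\|_q\|h\|_{q'}\le C\varepsilon^\beta.$$

Take $T=\lceil C\log(2/\varepsilon)\rceil$ with $C$ large. Then (18) yields

$$|\pi'f-\pi f|\le C\big(\varepsilon^\beta+\varepsilon+\varepsilon^{2/m_1}\log(2/\varepsilon)\big)\le C\varepsilon^\beta.$$

Taking the supremum over $f$ proves the bound.

*Step 3: sharpness.* Let $P$ be the queue and let $Q=P^{K,\eta}$. By detailed balance, $\pi'$ is obtained by multiplying $\pi$ by $\eta$ on $\{x>K\}$ and renormalizing. Hence

$$\pi'(0)-\pi(0)\ge c\,(1-\eta)e^{-2aK}. \tag{20}$$

The kernels differ only at $K$, so $\varepsilon^2\le2\pi_\gamma(K)\le2e^{-2apK}$. Taking $\eta=1/2$ and $K\to\infty$ rules out $\beta>2/p$. □

### A.7 Proof of Theorem 5

*Upper bound.* From each cycle keep the last transition $(X_{\tau-1},X_\tau)$, or a symbol $\dagger$ if $\tau=0$. These observations are independent, with law

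$$\mu_P=(1-\gamma)\delta_\dagger+\gamma\,\pi_\gamma\otimes P.$$

Let $\hat\mu$ be their empirical law. Each atom $w$ contributes at most $\min\{1/n,\,2\mu_P(w)\}$ to $\mathbb EH^2(\hat\mu,\mu_P)$. At most $3^d(k+1)^d$ transitions start in $\{0,\dots,k\}^d$, and all other transitions have total mass at most $\gamma^k$. Taking $k$ of order $\log n$ gives

$$\mathbb EH^2(\hat\mu,\mu_P)\le C(\log n)^d/n.$$

Choose $Q\in\mathcal C_d$ to minimize $H(\hat\mu,\mu_Q)$ to within $1/n$, and report its stationary law $\pi'$. Write $\pi'_\gamma$ for its discounted stationary law. The triangle inequality, together with the contraction of $H$ under taking marginals, gives

$$\begin{aligned}
\varepsilon=H(\pi_\gamma\otimes P,\pi_\gamma\otimes Q)&\le H(\pi_\gamma\otimes P,\pi'_\gamma\otimes Q)+H(\pi'_\gamma,\pi_\gamma)\\
&\le2\gamma^{-1/2}H(\mu_P,\mu_Q)\\
&\le2\gamma^{-1/2}\big(2H(\hat\mu,\mu_P)+1/n\big).
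\end{aligned}$$

Irreducibility gives $\pi\ll\pi'$. By Theorem 4 and Jensen's inequality,

$$\mathbb E\|\pi'-\pi\|_{tv}\le C\big((\log n)^d/n\big)^{\beta/2}$$

for every $\beta\in(0,1]$ with $\beta<2/p$. This proves the upper bound.

*Lower bound.* The queue $P$ and every $P^{K,\eta}$ belong to $\mathcal C_1$, by Lemma 1 and (20). We use Le Cam's two-point bound: if two laws of the data have total variation distance bounded away from one, then the worst-case expected error is at least a constant times the separation of the two targets.

First take $\eta=1/2$. The two data sets can be coupled to agree unless some cycle visits $K$. Under $P$, this has probability at most

$$\frac{n\,\pi_\gamma(K)}{1-\gamma}\le\frac{ne^{-2apK}}{1-\gamma}.$$

Choose the least $K$ for which the last expression is at most $1/2$. By (20), the two values of $\pi(0)$ differ by at least $cn^{-1/p}$.

Next take $K=0$ and $\eta=1-1/(2\sqrt n)$. Each transition out of $0$ contributes $O(1/n)$ to the relative entropy, and other transitions contribute nothing. The expected number of transitions is at most $n/(1-\gamma)$. So the total relative entropy is bounded, and the total variation distance stays bounded away from one. By (20), the separation is at least $cn^{-1/2}$.

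The larger of the two bounds is $c\,n^{-\min\{1/2,\,1/p\}}$. □
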